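# The exact price of strategyproofness in linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression when the features are public and each response is reported by an agent who wants an accurate prediction at her own point. Chen, Podimata, Procaccia and Shah showed that the best approximation to the residual sum of squares achievable by a strategyproof mechanism lies between $2$ and the number of agents. We prove that it is exactly $d+1$, where $d$ is the number of parameters. More generally, we determine the optimal ratio under two models of incentives. In the first, preferences are arbitrary and single-peaked, and the optimal ratio for the $\ell_p$ norm of the residuals is $(d+1)^{1-1/p}$ for every $p\in[1,\infty]$. In the second, agents minimize an expected loss of bounded slope, and the dependence on $d$ almost disappears: for the absolute loss, the optimal ratio for the sum of squares is $2-1/(\lceil d/2\rceil+1)$. Our mechanisms adapt a whitening idea developed for robust linear bandits.

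## 1 Introduction

Least squares is the default way to fit a linear model. In many applications, the responses come from parties who are later affected by the fitted model. For example, stores report demand to a distributor, who fits a model and ships to each store according to its prediction. A store that expects its prediction to be too low can raise it by exaggerating its report.

Two obstacles arise when one tries to remove this incentive. First, payments are often unavailable, so truthfulness has to come from the estimator itself. Second, the estimators known to be truthful can fit the data poorly. The standard one, least absolute deviations, can exceed the optimal sum of squares by a factor proportional to the number of agents. How much of this loss is unavoidable was left open in [CPPS18].

In this paper, we answer this question exactly. Our starting point is the treatment of untrusted rewards in linear bandits by Charisopoulos, Esfandiari and Mirrokni [CEM23]. When only the responses are untrusted, one can whiten the design and read off the influence of each response before seeing any of them. Weights and random subsets computed in this way cannot be affected by a misreport, which makes them suitable for mechanism design. The rest of this section states the problem and our guarantees and discusses earlier work.

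### 1.1 Problem formulation and provable guarantees

There are $n>d$ agents. Agent $i$ has a public feature vector $a_i\in\mathbb R^d$ and a private value $y_i\in\mathbb R$. The *design* $A$, with rows $a_i^\top$, has rank $d$. An intercept, if present, counts as one of the $d$ parameters. A **mechanism** knows $A$ and maps the reports to a possibly random parameter $\hat\theta$. We write $f(y)=A\hat\theta$ for the fitted values.

**Incentives.** Agent $i$ suffers $\psi(y_i-f_i)$, where $\psi:\mathbb R\to[0,\infty)$ is a *loss* with $\psi(0)=0$.

**Definition 1.1 (Truthfulness).** A mechanism is *truthful for $\psi$* if, whenever $y$ and $y'$ differ only in coordinate $i$,
$$\mathbb E\,\psi\big(y_i-f_i(y)\big)\le \mathbb E\,\psi\big(y_i-f_i(y')\big).$$

We consider two models. In each, the mechanism must be truthful for every loss in the class.

- **(M1)** *Single-peaked losses:* $\psi$ is strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.
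- **(M2)** *Losses of bounded slope:* $\psi(t)\ge|t|$ and $\psi$ is $L$-Lipschitz, for a known $L\ge1$.

For deterministic mechanisms, (M1) is strategyproofness in the sense of [CPPS18]. Such a mechanism is *group strategyproof* if no coalition can misreport so that one member gains and no member loses. Model (M2) with $L=1$ is truthfulness in expectation for the absolute loss, the usual notion in facility location.

**Accuracy.** A mechanism is *$\rho$-efficient* if
$$\mathbb E\|y-f(y)\|_2^2\le\rho\,\min_\theta\|y-A\theta\|_2^2\qquad\text{for all }y.$$
It is a *$\rho$-approximation in $\ell_p$* if $\mathbb E\|y-f(y)\|_p\le\rho\min_\theta\|y-A\theta\|_p$ for all $y$. Optimality below refers to the worst case over designs.

**Theorem 1.2 (Informal).** *Under (M1), the optimal efficiency is $d+1$. The optimal approximation ratio in $\ell_p$ is $(d+1)^{1-1/p}$ for every $p\in[1,\infty]$. Deterministic group strategyproof mechanisms attain these values, and randomization does not improve them.*

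The best previous bounds on the efficiency that we know of are $2$ and $n$ [CPPS18]. For fitting a line in the plane, the answer is therefore $3$.

**Theorem 1.3 (Informal).** *Under (M2), the optimal efficiency is an explicit number $\rho(d,L)<1+L$. For the absolute loss,*
$$\rho(d,1)=2-\frac1{\lceil d/2\rceil+1}.$$

In contrast with Theorem 1.2, this ratio is bounded uniformly in the dimension. The shape of the loss matters: for agents who minimize expected *squared* error, we show that $d+1$ is again optimal.

### 1.2 Related work

**Strategyproof regression.** Perote and Perote-Peña [PP04] studied strategyproof estimators for simple regression. Dekel, Fischer and Procaccia [DFP10] proved that least absolute deviations is group strategyproof when each agent holds one point. For agents holding several points, they gave truthful constant-factor mechanisms for one-parameter classes under the absolute loss.

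The closest work is that of Chen, Podimata, Procaccia and Shah [CPPS18]. They extended group strategyproofness to weighted and regularized versions of least absolute deviations and to a family of resistant hyperplanes. They also showed that least absolute deviations is $n$-efficient, and that no deterministic strategyproof mechanism is $(2-\varepsilon)$-efficient on all designs. Our first mechanism belongs to their weighted family. What is new is the choice of weights, its analysis, and the matching lower bound.

**Facility location.** When $d=1$ and all $a_i=1$, the problem is to locate a facility on a line [Mou80, PT13]. Feldman and Wilf [FW13] found the optimal efficiencies in that setting: $2$ for deterministic mechanisms and $3/2$ for randomized ones. The latter is attained by mixing the mean with a random dictator. Feigenbaum, Sethuraman and Ye [FSY17] showed that the median attains the optimal deterministic ratio $2^{1-1/p}$ in $\ell_p$. Our formulas reduce to these values at $d=1$, and our second mechanism reduces to the Feldman–Wilf mixture.

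**Whitening and volume sampling.** In [CEM23], fixed-design regression is made robust by aggregating the whitened terms $M^{-1/2}a_iy_i$, where $M=A^\top A$. A G-optimal design controls the norms $\|a_i\|_{M^{-1}}$, and the analysis uses the fact that a random subset of the terms approximates the full sum in expectation. We use counterparts of these three ingredients. We do not use their spectral filter, whose deletions depend on the reports.

Sampling subsets by determinants, and analyzing them through sums of principal minors, is the method of [DRVW06]. Dereziński and Warmuth [DW17] proved that interpolating $d$ volume-sampled points loses a factor of at most $d+1$ in expectation. Read as a mechanism, this is a randomized upper bound for least squares under (M1), and it is the case $m=d$ of our Lemma 3.3. Our hard design is the simplex familiar from that literature. Economically, it is a version of Sprumont's division problem [Spr91].

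### 1.3 Notation

We write $\|x\|_B=\sqrt{x^\top Bx}$, $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The standard basis vectors are $\mathbf e_i$. We set
$$M=A^\top A,\qquad u_i=M^{-1/2}a_i,\qquad H=AM^{-1}A^\top .$$
Thus $\sum_iu_iu_i^\top=I_d$, and $H=(\langle u_i,u_j\rangle)_{ij}$ is the orthogonal projection onto the range of $A$. For $S\subseteq[n]$, $H_S$ is the principal submatrix indexed by $S$, with $\det H_\emptyset=1$.

### 1.4 Lewis weights and G-optimal designs

An agent with $a_i=0$ has the same residual for every $\theta$, so such agents can be discarded in our upper bounds. Assume here that all $a_i\ne0$.

**Definition 1.4 ($p$-design).** Let $\mu\in\mathbb R^n_{\ge0}$, with all entries positive if $p<\infty$. Put $b_i=\mu_i^{-1/p}a_i$, where $\mu_i^{-1/p}=1$ if $p=\infty$. We call $\mu$ a *$p$-design* if $M_\mu=\sum_i\mu_ib_ib_i^\top$ is invertible and
$$\sum_i\mu_i=d,\qquad \|b_i\|_{M_\mu^{-1}}\le1\quad\text{for all }i.\tag{1}$$

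Condition (1) says that $\mu/d$ is a G-optimal design for the vectors $b_i$. A $p$-design always exists. For $p=\infty$, this is the Kiefer–Wolfowitz theorem [KW60]. For $p<\infty$, Lewis's theorem [Lew78, CP15] gives positive weights with
$$a_i^\top\Big(\sum_j\mu_j^{1-2/p}a_ja_j^\top\Big)^{-1}a_i=\mu_i^{2/p}.$$
These satisfy $\|b_i\|_{M_\mu^{-1}}=1$, and taking a trace gives $\sum_i\mu_i=d$. For $p=2$, they are the leverage scores $\mu_i=\|a_i\|^2_{M^{-1}}$.

## 2 Mechanisms and main results

We use one mechanism for each model. Both first process the design without looking at the reports, and then solve a standard regression problem.

### 2.1 Our approach

We first explain why plain least absolute deviations fails. Let $d=1$. One agent has $(a_i,y_i)=(1,0)$, and $m$ agents have $(a_i,y_i)=(2/m,2/m)$. The sum of absolute residuals is minimized at $\theta=1$, where the sum of squares is $1$. At $\theta=0$ the sum of squares is $4/m$. Many agents who barely matter for least squares have outvoted the one who does.

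The remedy is to measure residuals after whitening. We minimize
$$\sum_i\big\|M^{-1/2}a_i\,(y_i-\langle a_i,\theta\rangle)\big\|_2=\sum_iw_i|y_i-\langle a_i,\theta\rangle|,\qquad w_i=\|a_i\|_{M^{-1}}.$$
Let $\hat r$ be the resulting residual, $r$ the least-squares residual, and $h=\hat r-r$. Since $h$ lies in the range of $A$, we have $h\perp r$ and $|h_i|\le w_i\|h\|_2$. Hence
$$\|h\|_2^2=\langle h,\hat r\rangle\le\|h\|_2\sum_iw_i|\hat r_i|\le\|h\|_2\sum_iw_i|r_i|\le\|h\|_2\,\|w\|_2\,\|r\|_2 .$$
As $\|w\|_2^2=d$, we get $\|\hat r\|_2^2=\|r\|_2^2+\|h\|_2^2\le(d+1)\|r\|_2^2$. If the weights are rounded up by a factor of at most $1+\varepsilon$, the same computation gives $1+(1+\varepsilon)^2d$. Algorithm 1 extends this rule to every $p$.

> **Algorithm 1: Design-weighted least absolute deviations**
>
> **Input:** design $A$, reports $y$, exponent $p\in[1,\infty]$.
> 1. From $A$ alone, compute a $p$-design $\mu$. Set $w_i=\mu_i^{1-1/p}$.
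> 2. Among the minimizers of $\sum_iw_i|y_i-\langle a_i,\theta\rangle|$, return the one with the smallest $\|A\theta\|_2$.

Under (M2), it is enough that lying is unprofitable on average. We fit a random set of agents exactly and spend the remaining degrees of freedom on least squares. A liar is hurt when she is selected and may gain when she is not. The sampling rule makes both effects proportional to her leverage score. Set
$$\nu=1+\frac d{1+L},\qquad j=\lfloor\nu\rfloor,\qquad\rho(d,L)=(d+1)\,\frac{2j+1-\nu}{j(j+1)}.\tag{2}$$

> **Algorithm 2: Least squares through a random subset**
>
> **Input:** design $A$, reports $y$, slope bound $L$.
> 1. Draw $N\in\{j,j+1\}$ with $\mathbb EN=\nu$. Set $m=d+1-N$ and $S=\emptyset$.
> 2. Repeat $m$ times: add to $S$ an index $i$ drawn with probability proportional to the squared distance from $u_i$ to $\operatorname{span}\{u_s:s\in S\}$.
> 3. Return the minimizer of $\|y-A\theta\|_2^2$ subject to $\langle a_i,\theta\rangle=y_i$ for all $i\in S$.

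Step 2 is the sampler of [HKPV06], stopped after $m$ steps. The whole algorithm takes $O(nd^2)$ arithmetic operations.

### 2.2 Least absolute deviations under a G-optimal design

The computation in Section 2.1 relies on orthogonality, which is unavailable when $p\neq2$. The next result replaces it. It shows that, under a G-optimal design, a single $L_1$ fit is near-optimal in every $L_p$ at once. Write $\|g\|_{p,\mu}=(\sum_i\mu_i|g_i|^p)^{1/p}$ and $\|g\|_{\infty,\mu}=\max_{i\in[n]}|g_i|$.

**Proposition 2.1.** *Let $\mu\ge0$ and $b_1,\dots,b_n\in\mathbb R^d$ satisfy (1). For $z\in\mathbb R^n$, put $g_i(\theta)=z_i-\langle b_i,\theta\rangle$. If $\hat\theta$ minimizes $\|g(\theta)\|_{1,\mu}$ over a convex set $K$, then*
$$\|g(\hat\theta)\|_{p,\mu}\le(d+1)^{1-1/p}\,\|g(\theta)\|_{p,\mu}\qquad\text{for all }\theta\in K\text{ and }p\in[1,\infty].$$

The proof is in Appendix A.

## 3 Optimal truthful regression

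Our analysis rests on two facts. The first is known [DFP10, CPPS18], and we include a short proof. The second drives all of our lower bounds.

**Fact 1: With fixed weights, no coalition gains.** Suppose that a coalition changes the reports from $y$ to $y'$, that the fit of Algorithm 1 moves from $f$ to $f+h$ with $h\ne0$, and that no member loses. By single-peakedness, each member has $h_i=0$ or $(y_i-f_i)h_i>0$. Let
$$\phi(t)=\sum_iw_i|y_i-f_i-th_i|,$$
and define $\tilde\phi$ in the same way with $y'$.

The term of each member in $\phi$ has right derivative $-w_i|h_i|$ at $0$, the smallest value possible for any report. Hence $\tilde\phi'(0^+)\ge\phi'(0^+)\ge0$. Since $\tilde\phi$ is convex and minimized at $t=1$, it is constant on $[0,1]$. Both derivatives therefore vanish, and the piecewise linear function $\phi$ is constant on some interval $[0,\varepsilon]$ with $0<\varepsilon\le1$.

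The tie-breaking rule at $y'$ shows that $\|f+th\|_2$ is strictly decreasing on $[0,1]$. Then $f+\varepsilon h$ contradicts the tie-breaking rule at $y$. Thus Algorithm 1 is group strategyproof.

**Fact 2: On the simplex, losses accumulate.** The *simplex design* has $n=d+1$, with $a_i=\mathbf e_i$ for $i\le d$ and $a_n=-\sum_{i\le d}\mathbf e_i$. Its fitted vectors are exactly those with sum zero. Let
$$R(y)=y-f(y),\qquad\Gamma_k=\Big\{y\in\mathbb Z^n:\sum_iy_i=k\Big\}\quad(k\ge0).$$
For $y\in\Gamma_k$,
$$\sum_iR_i(y)=k,\qquad\min_\theta\|y-A\theta\|_p=k\,n^{1/p-1}.\tag{3}$$

Call the mechanism *bounded* if $\mathbb E\|R(y)\|_2^2$ is bounded on each $\Gamma_k$. By (3), every $\rho$-efficient mechanism is bounded.

Fix an invariant mean $\mathfrak m$ on $\Gamma_0\cong\mathbb Z^d$. This is a positive, translation-invariant linear functional on bounded functions with $\mathfrak m(1)=1$, such as an ultrafilter limit of averages over growing boxes. For a bounded mechanism and a Borel function $\varphi$ of at most quadratic growth, define
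$$\langle\varphi(R)\rangle_k=\mathfrak m\big(z\mapsto\mathbb E\,\varphi(R(z+k\mathbf e_1))\big).$$

Suppose that the mechanism is truthful for a loss $\psi$ of at most quadratic growth. An agent with value $y_i-1$ could report $y_i$, so
$$\mathbb E\,\psi\big(R_i(y-\mathbf e_i)\big)\le\mathbb E\,\psi\big(R_i(y)-1\big).$$
If $y=z+k\mathbf e_1$, then $y-\mathbf e_i=(z+\mathbf e_1-\mathbf e_i)+(k-1)\mathbf e_1$. Applying $\mathfrak m$, using its invariance, and summing over $i$ gives
$$\Big\langle\sum_i\psi(R_i)\Big\rangle_{k-1}\le\Big\langle\sum_i\psi(R_i-1)\Big\rangle_k\qquad(k\ge1).\tag{4}$$

This is an averaged, discrete form of the envelope argument from mechanism design. It requires no continuity or symmetry of the mechanism. Lower bounds for the simplex extend to every $n>d+1$ by adding agents with $a_i=0$ and $y_i=0$.

### 3.1 Optimal mechanisms under (M1)

Applied to the squared loss, (4) shows that a truthful mechanism can do essentially no better than placing the whole discrepancy on one agent.

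**Lemma 3.1.** *On the simplex design, every bounded mechanism that is truthful for $\psi(t)=t^2$ satisfies $\langle\|R\|_2^2\rangle_k\ge k(k-n)$.*

**Theorem 3.2.** *Let $n>d\ge1$ and $p\in[1,\infty]$.*

1. *On every design, Algorithm 1 is group strategyproof and a $(d+1)^{1-1/p}$-approximation in $\ell_p$. For $p=2$, it is $(d+1)$-efficient.*
2. *There is a design on which no mechanism that is truthful under (M1), randomized or not, has a smaller approximation ratio in $\ell_p$.*
3. *On the same design, no mechanism that is truthful for the single loss $\psi(t)=t^2$ is $\rho$-efficient with $\rho<d+1$.*

### 3.2 Optimal mechanisms under (M2)

We analyze Algorithm 2 for a fixed subset size $m\in\{0,\dots,d\}$. The first lemma bounds the cost of the constraints.

**Lemma 3.3.** *Conditionally on $m$,*
$$\mathbb E\|y-f(y)\|_2^2\le\frac{d+1}{d+1-m}\,\min_\theta\|y-A\theta\|_2^2.$$

The second compares an agent's chance of being selected with her influence when she is not selected.

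**Lemma 3.4.** *For fixed $S$ and $i\notin S$, the fitted value $f_i$ is affine in $y_i$, with a slope $J_i(S)\ge0$ that does not depend on the reports. Conditionally on $m$,*
$$\mathbb P(i\in S)=\frac md\,H_{ii},\qquad\mathbb E\big[J_i(S)\mathbf 1\{i\notin S\}\big]=\frac{d-m}d\,H_{ii}.$$

**Theorem 3.5.** *Let $n>d\ge1$ and $L\ge1$.*

1. *On every design, Algorithm 2 is truthful under (M2) and $\rho(d,L)$-efficient.*
2. *There is a design on which no mechanism that is truthful under (M2) is $\rho$-efficient with $\rho<\rho(d,L)$.*

*Moreover, $\rho(d,L)<1+L$ and $\rho(d,1)=2-1/(\lceil d/2\rceil+1)$.*

The model of [CPPS18] always includes an intercept. This does not change the optimal efficiencies.

**Proposition 3.6.** *The lower bounds of Theorems 3.2(3) and 3.5(2) also hold on a design with an intercept and $d^2+d$ agents.*

### 3.3 Agents with several data points

Finally, suppose that agent $i$ owns a public block of rows $A_i$, reports a vector $y_i$, and suffers $\|y_i-A_i\theta\|_2^2$. This is the multi-point setting of [DFP10], with the squared loss. Here too the price of truthfulness depends only on $d$.

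**Proposition 3.7.** *In this setting, there is a $(d^2+1)$-efficient randomized mechanism that is truthful for every outcome of its random choices.*

Unlike our other bounds, this one is not known to be tight. Theorem 3.2(3) gives the lower bound $d+1$. We also do not claim a polynomial-time implementation.

## 4 Conclusion

We determined how much accuracy linear regression must give up to be truthful without payments. For single-peaked agents, the factor is $d+1$ for least squares and $(d+1)^{1-1/p}$ for the $\ell_p$ norm. For agents who minimize expected absolute error, it is below $2$ in every dimension. In each case, an optimal mechanism is a classical estimator whose weights or constraints are chosen from the whitened design.

Three questions remain. Our bounds are tight in the worst case over designs, and we do not know the optimal ratio for a given design. Under (M2), we have treated only least squares. For agents with several data points, a gap remains between $d+1$ and $d^2+1$.

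## References

- **[CEM23]** V. Charisopoulos, H. Esfandiari, V. Mirrokni. Robust and differentially private stochastic linear bandits. arXiv preprint, 2023.
- **[CP15]** M. B. Cohen, R. Peng. $\ell_p$ row sampling by Lewis weights. *STOC*, 2015.
- **[CPPS18]** Y. Chen, C. Podimata, A. D. Procaccia, N. Shah. Strategyproof linear regression in high dimensions. *EC*, 2018.
- **[DFP10]** O. Dekel, F. Fischer, A. D. Procaccia. Incentive compatible regression learning. *Journal of Computer and System Sciences*, 2010.
- **[DRVW06]** A. Deshpande, L. Rademacher, S. Vempala, G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- **[DW17]** M. Dereziński, M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. *NeurIPS*, 2017.
- **[FSY17]** I. Feigenbaum, J. Sethuraman, C. Ye. Approximately optimal mechanisms for strategyproof facility location: minimizing $L_p$ norm of costs. *Mathematics of Operations Research*, 2017.
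- **[FW13]** M. Feldman, Y. Wilf. Strategyproof facility location and the least squares objective. *EC*, 2013.
- **[HKPV06]** J. B. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. *Probability Surveys*, 2006.
- **[KW60]** J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- **[Lew78]** D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.
- **[Mou80]** H. Moulin. On strategy-proofness and single peakedness. *Public Choice*, 1980.
- **[PP04]** J. Perote, J. Perote-Peña. Strategy-proof estimators for simple regression. *Mathematical Social Sciences*, 2004.
- **[PT13]** A. D. Procaccia, M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 2013.
- **[Spr91]** Y. Sprumont. The division problem with single-peaked preferences: a characterization of the uniform allocation rule. *Econometrica*, 1991.

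## A Proofs from Section 2.2

### A.1 An entropy inequality

**Lemma A.1.** *Let $\mu\ge0$ have total mass $d\ge1$, and let $x\in[0,1]^n$ satisfy $\sum_i\mu_ix_i^2=1$. Let $I_+,I_-$ partition $[n]$, with $\sum_{I_+}\mu_ix_i\ge\sum_{I_-}\mu_ix_i$. Then $\max_{i\in I_+}x_i\ge1/d$, and*
$$\sum_{I_-}\mu_ix_i^p\le d^{\,p-1}\sum_{I_+}\mu_ix_i^p\qquad(1\le p<\infty).$$

*Proof.* Since $x_i\ge x_i^2$, the hypotheses give
$$\sum_{I_+}\mu_ix_i(1+x_i)\ge\sum_{I_-}\mu_ix_i+\sum_{I_+}\mu_ix_i^2\ge1,\qquad\sum_{I_+}\mu_i(1-x_i^2)\le d-1.$$
Multiply the first inequality by $d-1$ and subtract the second. This yields
$$\sum_{I_+}\mu_i(1+x_i)(dx_i-1)\ge0.\tag{5}$$
The set $I_+$ has positive mass by the first inequality, so (5) implies $\max_{I_+}x_i\ge1/d$.

Next, for $0<x\le1$, let
$$F(x)=(d+1)\log(dx)-\frac{(1+x)(dx-1)}x .$$
We have $F(1/d)=0$ and $F'(x)=(dx-1)(1-x)/x^2$, so $F\ge0$ on $(0,1]$. With the convention $0\log0=0$, it follows that
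$$(d+1)\,x\log(dx)\ge(1+x)(dx-1)\qquad(0\le x\le1).$$
By (5), $\sum_{I_+}\mu_ix_i\log(dx_i)\ge0$. Finally, $s^{p-1}\ge1+(p-1)\log s$ for $s>0$. Therefore
$$d^{\,p-1}\sum_{I_+}\mu_ix_i^p\ge\sum_{I_+}\mu_ix_i\ge\sum_{I_-}\mu_ix_i\ge\sum_{I_-}\mu_ix_i^p.\qquad\square$$

### A.2 Proof of Proposition 2.1

Write $\hat g=g(\hat\theta)$, $g=g(\theta)$ and $h=g-\hat g$. Then $h_i=\langle b_i,\hat\theta-\theta\rangle$, and (1) gives
$$|h_i|\le\|\hat\theta-\theta\|_{M_\mu}=\|h\|_{2,\mu}\qquad\text{for every }i.$$
If $\|h\|_{2,\mu}=0$, there is nothing to prove. Otherwise, rescale $g$, $\hat g$ and $h$ by a common factor so that $\|h\|_{2,\mu}=1$.

Let $I_-=\{i:\hat g_ih_i<0\}$, and let $I_+$ be its complement. By optimality of $\hat\theta$ and convexity of $K$, the right derivative of $t\mapsto\|\hat g+th\|_{1,\mu}$ at $0$ is nonnegative. That is,
$$\sum_{I_+}\mu_i|h_i|\ge\sum_{I_-}\mu_i|h_i| .$$
Thus Lemma A.1 applies to $x_i=|h_i|$. Also, $|g_i|=|\hat g_i|+|h_i|$ for $i\in I_+$.

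For $p=\infty$, some $i\in I_+$ has $|g_i|\ge|h_i|\ge1/d$. Hence $\|\hat g\|_\infty\le\|g\|_\infty+1\le(d+1)\|g\|_\infty$.

For $p<\infty$, write $\|\cdot\|$ for $\|\cdot\|_{p,\mu}$, and put $\alpha=\|h_{I_+}\|$. The triangle inequality, Lemma A.1 and Hölder's inequality give
$$\|\hat g_{I_-}\|\le\|g_{I_-}\|+d^{1-1/p}\alpha\le(d+1)^{1-1/p}\big(\|g_{I_-}\|^p+\alpha^p\big)^{1/p}.$$
On $I_+$, we have $\|\hat g_{I_+}\|^p+\alpha^p\le\|g_{I_+}\|^p$. Therefore
$$\|\hat g\|^p\le(d+1)^{p-1}\big(\|g_{I_-}\|^p+\alpha^p+\|\hat g_{I_+}\|^p\big)\le(d+1)^{p-1}\|g\|^p.\qquad\square$$

## B Missing proofs from Section 3

### B.1 Missing proofs from Section 3.1

#### B.1.1 Proof of Lemma 3.1

On $\Gamma_k$, we have $\sum_i(R_i-1)^2=\|R\|_2^2-2k+n$. So (4) reads
$$\langle\|R\|_2^2\rangle_k\ge\langle\|R\|_2^2\rangle_{k-1}+2k-n .$$
Summing gives $\langle\|R\|_2^2\rangle_k\ge k(k+1)-nk\ge k(k-n)$. $\square$

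#### B.1.2 Proof of Theorem 3.2

*Part 1.* Group strategyproofness is Fact 1. Put $z_i=\mu_i^{-1/p}y_i$ in Proposition 2.1. Then
$$\|g(\theta)\|_{1,\mu}=\sum_iw_i|y_i-\langle a_i,\theta\rangle|,\qquad\|g(\theta)\|_{p,\mu}=\|y-A\theta\|_p,$$
and the approximation guarantee follows.

*Part 3.* On the simplex design, a $\rho$-efficient mechanism has $\langle\|R\|_2^2\rangle_k\le\rho k^2/n$ by (3). Lemma 3.1 gives $\rho\ge n(1-n/k)$. Letting $k\to\infty$ yields $\rho\ge n=d+1$.

*Part 2.* Consider a $\rho$-approximation in $\ell_p$ on the simplex design that is truthful under (M1). When the reports sum to zero, the optimal residual is zero, so the mechanism fits them exactly almost surely.

Fix $y\in\Gamma_k$. By reporting $y_i-k$, agent $i$ obtains the fitted value $y_i-k$. Truthfulness for the single-peaked loss $\psi(t)=t_++Ct_-$ then gives $C\,\mathbb E(R_i(y))_-\le k$ for every $C>0$. Hence $R(y)\ge0$ almost surely.

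The coordinates of $R(y)$ sum to $k$, so the mechanism is bounded and $\|R\|_2^2\le k\|R\|_\infty\le k\|R\|_p$. The loss $t^2$ is single-peaked, so Lemma 3.1 and (3) give
$$k-n\le\langle\|R\|_p\rangle_k\le\rho\,k\,n^{1/p-1}.$$
Letting $k\to\infty$ yields $\rho\ge n^{1-1/p}$. $\square$

### B.2 Missing proofs from Section 3.2

We first record the law of $S$ and a formula for the fit. After $t$ indices have been chosen in step 2, the squared distances sum to $d-t$. The product of the successive squared distances is a Gram determinant. Summing over the $m!$ orderings of a set gives
$$\mathbb P(S)=\det H_S\Big/\binom dm\qquad(|S|=m).\tag{6}$$

Let $r=y-Hy$. Step 3 adds to $Hy$ the shortest vector in the range of $A$ that agrees with $r$ on $S$. Thus
$$f=Hy+H_{[n],S}H_S^{-1}r_S,\qquad\|y-f\|_2^2=\|r\|_2^2+r_S^\top H_S^{-1}r_S.\tag{7}$$

We will use that the $m\times m$ principal minors of a symmetric matrix sum to the $m$-th elementary symmetric polynomial of its eigenvalues. Binomial coefficients outside their usual range are zero.

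#### B.2.1 Proof of Lemma 3.3

If $\det H_S>0$, then
$$\det H_S\,\big(1+r_S^\top H_S^{-1}r_S\big)=\det(H+rr^\top)_S .$$
The right side is nonnegative for all $S$. Since $Hr=0$, the matrix $H+rr^\top$ has $d$ eigenvalues equal to $1$, one equal to $\|r\|_2^2$, and the rest zero. Summing over $S$ and using (6),
$$1+\mathbb E\,r_S^\top H_S^{-1}r_S\le\frac{\binom dm+\binom d{m-1}\|r\|_2^2}{\binom dm}=1+\frac m{d+1-m}\|r\|_2^2.$$
The claim follows from (7). $\square$

#### B.2.2 Proof of Lemma 3.4

The matrix $H_{[n]\setminus\{i\}}$ has the same nonzero eigenvalues as $I_d-u_iu_i^\top$. The latter has $d-1$ eigenvalues equal to $1$ and one equal to $1-H_{ii}$. Therefore, for every $s\ge0$,
$$\sum_{|T|=s,\ i\in T}\det H_T=\binom ds-\binom{d-1}s-(1-H_{ii})\binom{d-1}{s-1}=H_{ii}\binom{d-1}{s-1}.\tag{8}$$
Taking $s=m$ and using (6) gives $\mathbb P(i\in S)=(m/d)H_{ii}$.

For $i\notin S$, (7) shows that the slope is a Schur complement:
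$$J_i(S)=H_{ii}-H_{i,S}H_S^{-1}H_{S,i}=\frac{\det H_{S\cup\{i\}}}{\det H_S}\ge0.$$
If $\det H_S=0$, then also $\det H_{S\cup\{i\}}=0$. So (6) and (8) with $s=m+1$ give
$$\mathbb E\big[J_i(S)\mathbf 1\{i\notin S\}\big]=H_{ii}\binom{d-1}m\Big/\binom dm=\frac{d-m}d\,H_{ii}.\qquad\square$$

#### B.2.3 Proof of Theorem 3.5

*Part 1.* Since $1\le j\le d$, we have $0\le m\le d$. Also $\mathbb Em=d+1-\nu=Ld/(1+L)$.

Suppose that agent $i$ shifts her report by $t$. The law of $S$ does not change. If $i\in S$, her loss rises from $0$ to at least $|t|$. If $i\notin S$, it falls by at most $LJ_i(S)|t|$. By Lemma 3.4, her expected loss rises by at least
$$\frac{|t|\,H_{ii}}d\big(\mathbb Em-L(d-\mathbb Em)\big)=0.$$
So the mechanism is truthful. By Lemma 3.3, it is $\rho$-efficient with
$$\rho=(d+1)\,\mathbb E\frac1N=(d+1)\Big(\frac{j+1-\nu}j+\frac{\nu-j}{j+1}\Big)=\rho(d,L).$$

*Part 2.* Consider a $\rho$-efficient mechanism on the simplex design that is truthful for $\psi(t)=Lt_++t_-$. This loss belongs to (M2). Define
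$$Q=\#\{i:R_i\ge1\},\qquad D=\sum_i(R_i)_-,\qquad D_k=\langle D\rangle_k .$$

We first bound the number of agents who can share the discrepancy. On $\Gamma_k$, we have $\sum_i\psi(R_i)=Lk+(1+L)D$. Moreover,
$$\psi(t)-\psi(t-1)\ge(1+L)\mathbf 1\{t\ge1\}-1 .$$
Substituting into (4) gives $L+(1+L)(D_k-D_{k-1})\ge(1+L)\langle Q\rangle_k-n$. Since $\nu=(n+L)/(1+L)$, this is
$$\langle Q\rangle_k\le\nu+D_k-D_{k-1}.\tag{9}$$

Next, let $k>n$. The coordinates counted by $Q$ sum to at least $k+D-n>0$. So $Q\ge1$, and Cauchy–Schwarz gives
$$\|R\|_2^2\ge\frac{(k-n+D)^2}Q\ge(k-n)^2\,\frac{(1+D/k)^2}Q .\tag{10}$$

We claim that, for every integer $Q\ge1$ and every $\delta\ge0$,
$$\frac{(1+\delta)^2}Q\ge\frac{2j+1-Q+\delta}{j(j+1)}.\tag{11}$$
After clearing denominators, (11) becomes
$$(2\delta+\delta^2)\,j(j+1)+(Q-j)(Q-j-1)\ge Q\delta .$$
Put $s=(Q-j-1)_+$. Since $Q$ is an integer, $(Q-j)(Q-j-1)\ge s^2$. The left side is therefore at least $(j+1)\delta+\delta^2+s^2\ge(j+1+s)\delta\ge Q\delta$. This proves (11).

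Now apply (11) with $\delta=D/k$ to (10), take $\langle\cdot\rangle_k$, and use (9) together with $\langle\|R\|_2^2\rangle_k\le\rho k^2/n$. We obtain
$$\rho\,\frac{k^2}{(k-n)^2}\ge\rho(d,L)-\frac n{j(j+1)}\Big(D_k-D_{k-1}-\frac{D_k}k\Big).$$
Suppose that $\rho<\rho(d,L)$. Then there is an $\varepsilon>0$ such that, for all large $k$,
$$\varepsilon\le D_k-D_{k-1}-\frac{D_k}k=(k-1)\Big(\frac{D_k}k-\frac{D_{k-1}}{k-1}\Big).$$
The harmonic series diverges, so $D_k/k\to\infty$. However, $\mathbb ED\le(n\,\mathbb E\|R\|_2^2)^{1/2}\le k\sqrt\rho$ on $\Gamma_k$. This is a contradiction.

*The value of $\rho(d,L)$.* Since $L\ge1$, we have $(d+1)/(1+L)\le\nu-\frac12$. Also
$$\big(\nu-\tfrac12\big)(2j+1-\nu)\le\big(j+\tfrac14\big)^2<j(j+1).$$
Together with (2), these give $\rho(d,L)<1+L$.

Now let $L=1$. If $d$ is even, then $\nu=j=d/2+1$ and $\rho(d,1)=2-1/j$. If $d$ is odd, then $j=(d+1)/2$, $\nu=j+\frac12$ and $\rho(d,1)=2-1/(j+1)$. Both values equal $2-1/(\lceil d/2\rceil+1)$. $\square$

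#### B.2.4 Proof of Proposition 3.6

Take affinely independent points $x_1,\dots,x_d\in\mathbb R^{d-1}$, and place one agent at each $a_i=(1,x_i)$. Place $d^2$ further agents at $a_0=\frac1d\sum_ia_i$. The fitted values $f_1,\dots,f_d$ are unconstrained, and $f_0=\frac1d\sum_if_i$.

Any mechanism for this design induces one for the simplex. Given $z\in\mathbb R^{d+1}$, let agent $i\le d$ report $z_i$, and let all agents at $a_0$ report $y_0=-z_{d+1}/d$. Output $F=(f_1,\dots,f_d,-df_0)$. The vector $F$ has sum zero, and the sum of squared residuals of the $d^2+d$ agents equals $\|z-F\|_2^2$. Hence efficiency is preserved.

Truthfulness for the first $d$ agents is inherited. For both losses used in the lower bounds, $\psi(z_{d+1}-F_{d+1})$ is a positive multiple of $\psi(-(y_0-f_0))$, and the original mechanism is also truthful for the reflected loss $t\mapsto\psi(-t)$.

A misreport of $z_{d+1}$ can be carried out by switching the agents at $a_0$ from $y_0$ to the false value one at a time. At each step, the switching agent was reporting truthfully, so the expected loss common to these agents does not decrease. The induced mechanism is therefore truthful for $\psi$, and the lower bounds for the simplex apply. $\square$

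### B.3 Missing proofs from Section 3.3

#### B.3.1 Proof of Proposition 3.7

For $\tau=(i_1,\dots,i_d)\in[n]^d$, consider the $d\times d$ matrices $B$ with rows $z_s^\top A_{i_s}$, where $z_1,\dots,z_d$ are unit vectors. Let $V(\tau)$ be the maximum of $(\det B)^2$, and fix maximizers independently of the reports. Since $A$ has rank $d$, the sum $Z=\sum_\tau V(\tau)$ is positive.

The mechanism draws $\tau$ with probability $V(\tau)/Z$ and returns the solution $\hat\theta$ of
$$z_s^\top(y_{i_s}-A_{i_s}\hat\theta)=0,\qquad s=1,\dots,d.\tag{12}$$

Let $v_s$ be the $s$-th column of $B^{-1}$, and let $\tau^{s\to i}$ be $\tau$ with its $s$-th entry replaced by $i$. Replacing row $s$ of $B$ by $z^\top A_i$ multiplies the determinant by $z^\top A_iv_s$. Maximizing over unit vectors $z$ gives
$$V(\tau)\,\|A_iv_s\|_2^2\le V(\tau^{s\to i}).\tag{13}$$

*Truthfulness.* For $i=i_s$, (13) says that $\|A_{i_s}v_s\|_2\le1$. Since $z_s^\top A_{i_s}v_s=1$, it follows that $A_{i_s}v_s=z_s$. A misreport by agent $i$ moves $\hat\theta$ within $\operatorname{span}\{v_s:i_s=i\}$. It therefore moves her fitted vector within $\operatorname{span}\{z_s:i_s=i\}$. By (12), her truthful residual is orthogonal to this span, so she cannot gain.

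*Efficiency.* Let $\theta^\star$ be the least-squares solution and $r_i=y_i-A_i\theta^\star$. Then $\hat\theta-\theta^\star=\sum_s(z_s^\top r_{i_s})\,v_s$. By Cauchy–Schwarz and (13),
$$\mathbb E\|A(\hat\theta-\theta^\star)\|_2^2\le\frac dZ\sum_{s=1}^d\sum_\tau\|r_{i_s}\|_2^2\sum_iV(\tau^{s\to i})=d^2\sum_i\|r_i\|_2^2 .$$
In the last step, for fixed $s$ and $i_s$, the sum over $i$ and the other entries of $\tau$ equals $Z$. Adding the optimal sum of squares $\sum_i\|r_i\|_2^2$ completes the proof. $\square$
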